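# Simultaneous Incoherent Matrix Completion for Fixed Row and Column Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for nuclear norm matrix completion no longer need a bound on the entries of the sign matrix $UV^*$, but the order-optimal ones still require that matrix to be fixed before sampling. We show that it suffices to fix the row and column spaces. Let $U,V\in\mathbb R^{n\times r}$ be fixed matrices with orthonormal columns and coherence at most $\mu_0$, and let $\beta\ge1$. Given $m\ge C\beta\mu_0nr\log n$ uniformly random entries, with probability at least $1-n^{-\beta}$ nuclear norm minimization recovers *every* matrix $UBV^*$, $B\in\mathbb R^{r\times r}$. Thus $B$ may be chosen by an adversary who has seen the sample, and the sample size has the order already needed, in the worst case, for a single matrix. The result extends to leverage score sampling and is stable under noise. We also show that the usual constructions cannot prove it: under uniform sampling with $nr\log n\le m\le\min\{n^2/4,\,cr^3/\log n\}$, with high probability no dual certificate that is linear in the sign matrix works for all $B$. Our recovery proof instead encodes a matrix by the mistakes of an online learner and bounds the length of the encoding with a log-determinant potential.

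## 1 Introduction

In matrix completion we observe a rank-$r$ matrix $M\in\mathbb R^{n\times n}$ on a random set $\Omega$ of entries and try to determine the rest. The standard method is the convex program

$$
\text{minimize } \|X\|_* \quad\text{subject to}\quad X_{ij}=M_{ij}\ \ \forall (i,j)\in\Omega. \tag{1.1}
$$

Its success depends on how evenly the singular vectors of $M$ are spread over the coordinates.

**Definition 1.1 (Coherence).** If $U\in\mathbb R^{n\times r}$ has orthonormal columns and rows $u_1,\dots,u_n$, its coherence is $\mu(U)=\frac nr\max_i\|u_i\|_2^2$.

For $M$ with compact singular value decomposition $U\Sigma V^*$, Candès and Recht [2] introduced two assumptions.

**Assumption 1.2 (A0).** $\max\{\mu(U),\mu(V)\}\le\mu_0$.

**Assumption 1.3 (A1).** Every entry of $UV^*$ is at most $\mu_1\sqrt r/n$ in absolute value.

A0 concerns two subspaces, whereas A1 concerns how they are paired. As $M$ ranges over the rank-$r$ matrices with the same column and row spaces, its sign matrix ranges over all $UQV^*$ with $Q$ orthogonal. The parameter $\mu_0$ stays fixed, while $\mu_1$ can vary.

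Candès and Tao [3] showed that order $\mu_0nr\log n$ entries are necessary in the worst case, as long as this is $o(n^2)$. Recht [5], using the golfing scheme of Gross [4], showed that $O(\max\{\mu_0,\mu_1^2\}nr\log^2n)$ entries suffice. The report of Hariri [1], which is our starting point, argues that A1 is extraneous. It follows the largest row or column norm of the golfing residuals and obtains $O(\mu_0nr^{3/2}\log^2n)$ under A0 alone. With the same norm, Chen [6] had obtained $O(\mu_0nr\log^2n)$, which Ding and Chen [7] improved to $O(\mu_0nr\log(2\mu_0r)\log n)$. The optimal order $\mu_0nr\log n$ was recently reached by Hariri [8] and by Yan et al. [9].

These results say that the *number* of samples needed can be bounded without reference to $Q$. They do not say whether a sample that is good for one $Q$ is good for another. If A1 is truly extraneous, it is natural to ask:

> *Given incoherent row and column spaces, does one random sample recover all matrices with those spaces at once?*

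A union bound does not give the answer. A net of the orthogonal group has $e^{\Theta(r^2)}$ points, and a given row goes unobserved with probability about $e^{-m/n}$, so this route needs order $nr^2$ entries. The closest result we know is due to Bhojanapalli and Jain [10]. They obtain uniform recovery from order $\mu_0^2nr^2$ entries on an expander, under an additional isotropy condition on subsets of the rows of $U$ and $V$. They also show that the subspaces themselves cannot be left to an adversary: under A0 alone, no fixed set of $n^2/4$ entries works for all matrices of rank two. The analogous notion in compressed sensing, one support and all sign patterns, is Donoho's sectional recovery [11]. Oymak and Hassibi [12] studied it for Gaussian measurements of matrices. We have not found it studied for entry sampling.

We answer the question affirmatively at the optimal order. For fixed $U,V$ satisfying A0, a uniform sample of $O(\mu_0nr\log n)$ entries recovers all matrices $UBV^*$ with high probability (Theorem 3.5 and Corollary 3.6). This contains the square case of the exact recovery bounds of [8, 9], with a short new proof.

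The theorem also covers arbitrary fixed $U,V$ when each entry is observed with probability proportional to the sum of its row and column leverage scores. For square matrices this removes a logarithm from the bound of Chen et al. [13], which [14] leaves open even for one matrix. Finally, we show that uniform sampling needs about $\min\{r^3/\log n,\,n^2\}$ entries before a certificate linear in $Q$ can work for all $Q$ (Observation 4.2). The certificates of [1, 2, 5, 6, 8, 9] are all linear.

We keep the row and column norm of [1, 6] but work on the primal side. A matrix $H$ that vanishes on $\Omega$ is described, at finer and finer levels, by a word that identifies its large entries. A set of entries that has a short description and misses $\Omega$ must be small, so $H$ has few large entries.

Describing a vector by the mistakes of an online learner is a classical idea [16, 17], and level sets are used in a similar way in proofs of restricted isometry [18]. The strong convexity of the log-determinant in the entrywise norm is due to Christiano [19]; see also [20]. What we add is a weighted potential that pays for all levels and all row and column scales together, so that summing over them costs only a constant.

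## 2 Setup and Framework

Throughout, $n\ge2$, $\beta\ge1$, and logarithms are natural. We fix $U,V\in\mathbb R^{n\times r}$ with orthonormal columns and with rows $u_i$ and $v_j$, and put
$$\mathcal M=\{UBV^*:B\in\mathbb R^{r\times r}\}.$$

**Problem 2.1 (Simultaneous completion).** How many random entries ensure that, with high probability, every $M\in\mathcal M$ is the unique solution of (1.1)?

We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_*$ for the nuclear norm. Let $P_U=UU^*$ and $P_V=VV^*$. The projections onto the tangent space $T$ and its complement are
$$\mathcal P_{T^\perp}(X)=(I-P_U)X(I-P_V),\qquad \mathcal P_T(X)=X-\mathcal P_{T^\perp}(X).$$

A *line* is one of the $n$ rows or one of the $n$ columns. The letter $i$ always denotes a row, $j$ a column, and $a$ either. The vector on line $a$ of a matrix $Z$ is $Z_a$, and, as in [1], $\|Z\|_b=\max_a\|Z_a\|_2$. We fix *leverage bounds* $\ell_a>0$ with
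$$\|u_i\|_2^2\le\ell_i,\qquad \|v_j\|_2^2\le\ell_j .$$
Under A0 we may take every $\ell_a$ equal to $\mu_0r/n$. Our main object is the norm dual to a weighted version of $\|\cdot\|_b$:
$$
\|H\|_\sharp=\max\{\langle Z,H\rangle:\ \|Z_a\|_2^2\le\ell_a\text{ for all }a\}.
$$
We also use
$$
J(H)=\min\Big\{\|W\|_*+\sum_a\sqrt{\ell_a}\,\|g_a\|_2\ :\ H_{ij}=W_{ij}+\langle g_i,v_j\rangle+\langle u_i,g_j\rangle\ \ \forall i,j\Big\},
$$
where $W\in\mathbb R^{n\times n}$ and $g_a\in\mathbb R^r$. The minimum is attained, and $J$ is a norm.

A *sample with intensities* $q_{ij}$ is an array of multiplicities $N_{ij}$ of one of two kinds:

- the counts of $m$ independent draws from a distribution $\pi$ on the entries, with $q_{ij}=m\pi_{ij}$;
- independent Poisson variables with means $q_{ij}$.

We put $\Omega=\{(i,j):N_{ij}>0\}$ and $\|H\|_\Omega^2=\sum_{i,j}N_{ij}H_{ij}^2$. For a set $E$ of entries, $N(E)$ and $q(E)$ denote the sums over $E$.

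### 2.1 Useful Theorems

The first lemma shows that recovery of all of $\mathcal M$ follows once $\|H\|_\sharp$ is small compared with $J(H)$.

**Lemma 2.2.** *For every $H$ and every $M\in\mathcal M$,*
$$\|M+H\|_*\ge\|M\|_*+\|\mathcal P_{T^\perp}H\|_*-\|H\|_\sharp, \tag{2.1}$$
$$J(H)\le\|\mathcal P_{T^\perp}H\|_*+2\|H\|_\sharp. \tag{2.2}$$

*Proof.* If $\|Q\|\le1$, then line $a$ of $UQV^*$ has squared norm at most $\ell_a$. Hence $\|U^*HV\|_*\le\|H\|_\sharp$. Now apply the pinching inequality $\|X\|_*\ge\|U^*XV\|_*+\|\mathcal P_{T^\perp}X\|_*$ to $X=M+H$ to obtain (2.1).

The dual of a maximum of two norms is the infimal convolution of their duals. So we can write $H=H'+H''$ with
$$\sum_i\sqrt{\ell_i}\,\|H'_i\|_2+\sum_j\sqrt{\ell_j}\,\|H''_j\|_2=\|H\|_\sharp .$$
Then $H=W+H'P_V+P_UH''$, where
$$W=\mathcal P_{T^\perp}H+P_UH'(I-P_V)+(I-P_U)H''P_V .$$
Take $g_i=V^*H'_i$ and $g_j=U^*H''_j$, so that $\sum_a\sqrt{\ell_a}\|g_a\|_2\le\|H\|_\sharp$. Expanding into rank-one terms gives $\|P_UH'\|_*\le\sum_i\|u_i\|_2\|H'_i\|_2$, and likewise for $H''P_V$. Thus $\|W\|_*\le\|\mathcal P_{T^\perp}H\|_*+\|H\|_\sharp$, which proves (2.2). ∎

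The next lemma is the only probabilistic input to the main result. Put $\lambda=\log(22n^{2+\beta})$, and note that $\lambda\le8\beta\log n$.

**Lemma 2.3 (Sets with short descriptions).** *Fix a map $w\mapsto E(w)$ from nonempty words over an alphabet of at most $11n^2$ symbols to sets of entries. With probability at least $1-n^{-\beta}$, every word $w$ satisfies*
$$q(E(w))\le2N(E(w))+2\lambda|w| .$$

*Proof.* For both kinds of sample, $\mathbb E\,e^{-N(E)}\le e^{-(1-1/e)q(E)}\le e^{-q(E)/2}$. By Markov's inequality, a given word fails with probability at most $e^{-\lambda|w|}$. The sum over all words is at most $\sum_{t\ge1}(n^{-\beta}/2)^t\le n^{-\beta}$. ∎

For positive semidefinite $A$ define $\psi(A)=\operatorname{tr}A-\log\det(I+A)$, with $\psi=0$ on the empty matrix. We write $A[S]$ for a principal submatrix. Part (b) below is a form of Christiano's inequality [19].

**Lemma 2.4.** *Let $A,A'$ be positive semidefinite with diagonal entries at most $1$, and let $\Delta=A'-A$.*

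*(a) $0\le\psi(A[S])\le\psi(A)\le\operatorname{tr}A$ for every index set $S$.*

*(b) $\psi(A')-\psi(A)-\langle\nabla\psi(A),\Delta\rangle\ge\frac18\max_{a,a'}\Delta_{aa'}^2$.*

*Proof.* Part (a) follows from $0\le\log(1+x)\le x$ for $x\ge0$ and from Fischer's inequality, which gives $\psi(A)\ge\psi(A[S])+\psi(A[S^c])$.

For (b), let $G=I+A+t\Delta$ with $0\le t\le1$. The second derivative of $\psi(A+t\Delta)$ in $t$ is $\|G^{-1/2}\Delta G^{-1/2}\|_F^2$. Testing this matrix against $G^{1/2}e_a$ and $G^{1/2}e_{a'}$ shows that the second derivative is at least $\Delta_{aa'}^2/(G_{aa}G_{a'a'})\ge\Delta_{aa'}^2/4$. Taylor's formula finishes the proof. ∎

The last tool is used only in Appendix A.

**Theorem 2.5 (Matrix Bernstein [21, Theorem 1.6]).** *Let $X_k$ be independent, centered $r\times r$ matrices with $\|X_k\|\le1$. Suppose that $\sum_k\mathbb EX_kX_k^*$ and $\sum_k\mathbb EX_k^*X_k$ have norm at most $\sigma^2$. Then for $t\ge0$,*
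$$\mathbb P\Big[\big\|\textstyle\sum_kX_k\big\|\ge t\Big]\le2r\exp\Big(-\frac{t^2/2}{\sigma^2+t/3}\Big).$$

## 3 Main Result

The work is in the following lemma.

**Lemma 3.1.** *Suppose $q_{ij}\ge K\max(\ell_i,\ell_j)$ for all $i,j$, where $K>0$. With probability at least $1-n^{-\beta}$, every $H\in\mathbb R^{n\times n}$ satisfies*
$$
\|H\|_\sharp\le550\sqrt{\lambda/K}\;J(H)+60\sqrt{n/K}\;\|H\|_\Omega. \tag{3.1}
$$

*Proof.* By homogeneity we may assume $J(H)=1$. Steps 1 to 3 are deterministic and do not involve the sample.

**Step 1: weights.** Let $(W,(g_a))$ attain $J(H)$. The singular value decomposition of $W$ gives vectors $x_a$ with $W_{ij}=\langle x_i,x_j\rangle$ and $\sum_a\|x_a\|_2^2=2\|W\|_*$. Let $\rho_a$ be the least positive multiple of $1/n$ with
$$\rho_a\ge\|x_a\|_2^2+\sqrt{\ell_a}\,\|g_a\|_2 .$$
There are $2n$ lines, so $\sum_a\rho_a\le4$. Put
$$
s_a=\frac{\rho_a}{\ell_a},\qquad d_{ij}=\max(\ell_i,\ell_j)\max(s_i,s_j),\qquad h_{ij}=\frac{H_{ij}}{\sqrt{d_{ij}}},
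$$
and note that $d_{ij}\ge\max(\rho_i,\rho_j)\ge1/n$. Our aim is to bound $\sum q_{ij}h_{ij}^2$.

Let $\Theta_0$ be the compact convex set of pairs $\theta=(\Gamma,(\gamma_a))$ in which

- $\Gamma$ is a positive semidefinite matrix, indexed by the lines, with diagonal entries at most $1$;
- each $\gamma_a$ lies in the unit ball of $\mathbb R^r$.

It contains the point $\theta^\circ$ given by $\Gamma^\circ_{aa'}=\langle x_a,x_{a'}\rangle/\sqrt{\rho_a\rho_{a'}}$ and $\gamma^\circ_a=\sqrt{\ell_a}\,g_a/\rho_a$. We have $h_{ij}=f_{ij}(\theta^\circ)$ for the linear functional
$$
f_{ij}(\theta)=c_{ij}\Gamma_{ij}+\langle\phi_{ij},\gamma_i\rangle+\langle\phi_{ji},\gamma_j\rangle,
$$
$$
c_{ij}=\sqrt{\frac{\rho_i\rho_j}{d_{ij}}},\qquad \phi_{ij}=\frac{\rho_i\,v_j}{\sqrt{\ell_id_{ij}}},\qquad \phi_{ji}=\frac{\rho_j\,u_i}{\sqrt{\ell_jd_{ij}}}.
$$
Using $d_{ij}\ge\max(\rho_i,\rho_j)$ for $c_{ij}$, and $d_{ij}\ge\max(\ell_i,\ell_j)s_i$ for $\phi_{ij}$, we get
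$$
c_{ij}^2\le\min(\rho_i,\rho_j),\qquad \|\phi_{ij}\|_2^2\le s_i\min(\ell_i,\ell_j)\le\rho_i. \tag{3.2}
$$
Symmetrically, $\|\phi_{ji}\|_2^2\le s_j\min(\ell_i,\ell_j)\le\rho_j$. In particular $|h_{ij}|\le6$.

For $k\ge1$ let $S_k=\{a:\rho_a\ge4^{-k}\}$, and let $S_0=\emptyset$. Define $f_{ij}^k$ by keeping

- the first term of $f_{ij}$ exactly when $\min(\rho_i,\rho_j)\ge4^{-k}$;
- the second term exactly when $s_i\min(\ell_i,\ell_j)\ge4^{-k}$;
- the third term exactly when $s_j\min(\ell_i,\ell_j)\ge4^{-k}$.

**Claim 3.2.** *We have $|h_{ij}-f^k_{ij}(\theta^\circ)|\le3\cdot2^{-k}$. The functional $f_{ij}^k$ involves only coordinates of $\theta$ indexed by lines in $S_k$. It is determined by the list $(a,\rho_a)_{a\in S_k}$ and the fixed data $U,V,(\ell_a)$.*

*Proof.* By (3.2), each discarded term is at most $2^{-k}$ in absolute value. The first term is kept exactly when $i,j\in S_k$, and then $c_{ij}$ is determined by the list.

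The second term is discarded when $i\notin S_k$, by (3.2). When $i\in S_k$, the list determines whether it is kept. Suppose it is kept. If $j\in S_k$, the list determines $\phi_{ij}$. If $j\notin S_k$, then $s_j\ell_j<4^{-k}\le s_i\ell_j$, so $d_{ij}=\max(\ell_i,\ell_j)s_i$. Hence $\phi_{ij}$ is again determined. The third term is symmetric. ∎

**Step 2: the encoding.** Define the potential
$$
\Phi(\theta)=\sum_a\rho_a\|\gamma_a\|_2^2+\int_0^\infty\psi\big(\Gamma[\{a:\rho_a\ge t\}]\big)\,dt .
$$
By Lemma 2.4(a), $0\le\Phi\le2\sum_a\rho_a\le8$ on $\Theta_0$. By Lemma 2.4(b), $\Phi$ is strictly convex there. More precisely, for $\theta,\theta'\in\Theta_0$ and all $i,j,k$,
$$
\begin{aligned}
\Phi(\theta')-\Phi(\theta)-\langle\nabla\Phi(\theta),\theta'-\theta\rangle
&\ge\tfrac18\min(\rho_i,\rho_j)(\Gamma'_{ij}-\Gamma_{ij})^2+\rho_i\|\gamma_i'-\gamma_i\|_2^2+\rho_j\|\gamma_j'-\gamma_j\|_2^2\\
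&\ge\tfrac1{10}\,f_{ij}^k(\theta'-\theta)^2 .
\end{aligned}\tag{3.3}
$$
The first inequality holds because $i$ and $j$ both index the submatrix for every $t\le\min(\rho_i,\rho_j)$. The second follows from (3.2) and Cauchy–Schwarz.

We maintain a compact convex set $\Theta$, initially $\Theta_0$, and always let $\hat\theta$ denote the minimizer of $\Phi$ on $\Theta$. We write one growing word by doing the following for $k=1,2,\dots$

1. Write the symbol NEXT. Then write $(a,\rho_a)$ for each $a\in S_k\setminus S_{k-1}$.
2. While some entry $(i,j)$ and sign $\sigma$ satisfy $\sigma f^k_{ij}(\theta^\circ-\hat\theta)\ge2^{-k}$, make a *cut*. That is, write $(i,j,\sigma)$, replace $\Theta$ by
$$\{\theta\in\Theta:\ \sigma f^k_{ij}(\theta-\hat\theta)\ge2^{-k}\},$$
and then recompute $\hat\theta$.
3. Let $w_k$ be the word written so far, and let $E_k=\{(i,j):|f_{ij}^k(\hat\theta)|>5\cdot2^{-k}\}$.

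Every cut keeps $\theta^\circ$ in $\Theta$. Each $\rho_a$ takes one of $4n$ values, so the alphabet has $1+8n^2+2n^2\le11n^2$ symbols.

**Claim 3.3.** *Every level terminates, and $\sum_{k\ge1}4^{-k}|w_k|\le113$.*

*Proof.* Suppose a cut at level $k$ moves the minimizer from $\hat\theta$ to $\hat\theta'$. The new point lies in the old set, so $\langle\nabla\Phi(\hat\theta),\hat\theta'-\hat\theta\rangle\ge0$. By (3.3), $\Phi(\hat\theta')-\Phi(\hat\theta)\ge4^{-k}/10$. Since $0\le\Phi\le8$, the numbers $t_k$ of cuts at the various levels satisfy $\sum_k4^{-k}t_k\le80$. Finally $|w_k|=k+|S_k|+\sum_{k'\le k}t_{k'}$, so
$$
\sum_k4^{-k}|w_k|\le\frac49+\frac43\sum_a\rho_a+\frac43\cdot80\le113. \qquad ∎
$$

When level $k$ ends, no cut is available, so Claim 3.2 gives $|h_{ij}-f^k_{ij}(\hat\theta)|\le4\cdot2^{-k}$. Therefore
$$
\{(i,j):|h_{ij}|>9\cdot2^{-k}\}\ \subseteq\ E_k\ \subseteq\ \{(i,j):|h_{ij}|>2^{-k}\}.
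$$
If $h_{ij}\neq0$, the least $k\ge1$ with $|h_{ij}|>9\cdot2^{-k}$ has $|h_{ij}|\le18\cdot2^{-k}$. This proves the lower bound below, and a geometric series proves the upper bound:
$$
\frac{h_{ij}^2}{324}\ \le\ \sum_{k\ge1}4^{-k}\,\mathbf 1[(i,j)\in E_k]\ \le\ \frac43\,h_{ij}^2. \tag{3.4}
$$

**Step 3: decoding.** The potential involves the weights of lines that have not yet been written. We check that these weights do not affect the outcome.

**Claim 3.4.** *There is a map $w\mapsto E(w)$, depending only on $U,V,(\ell_a)$, such that $E_k=E(w_k)$ for every $H$ and every $k$.*

*Proof.* During level $k$, the word already written determines $k$ and the list $(a,\rho_a)_{a\in S_k}$. By Claim 3.2, it determines all the functionals $f_{ij}^k$.

Every cut made so far involves only coordinates indexed by $S_k$. Consider the operation that sets to zero, for each $a\notin S_k$, the vector $\gamma_a$ and the corresponding row and column of $\Gamma$. It maps $\Theta$ into itself, and by Lemma 2.4(a) it does not increase $\Phi$. By uniqueness, $\hat\theta$ is therefore supported on $S_k$. On points with this support, $\Phi$ depends only on the list.

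By induction on the number of cuts, the word determines the successive sets $\Theta$ and minimizers $\hat\theta$. Hence it determines $E_k$. Put $E(w)=\emptyset$ for words that never occur as some $w_k$. ∎

**Step 4: counting.** Apply Lemma 2.3 to the map of Claim 3.4. The resulting event does not depend on $H$. On this event, (3.4) and Claim 3.3 give
$$
\begin{aligned}
\sum_{i,j}q_{ij}h_{ij}^2
&\le324\sum_k4^{-k}q(E_k)
\le648\sum_k4^{-k}\big(N(E_k)+\lambda|w_k|\big)\\
&\le864\sum_{i,j}N_{ij}h_{ij}^2+73224\,\lambda
\ \le\ 864\,n\|H\|_\Omega^2+73224\,\lambda ,
\end{aligned}
$$
where the last step uses $d_{ij}\ge1/n$.

Now let $Z$ satisfy $\|Z_a\|_2^2\le\ell_a$ for all $a$. Then $\sum_{i,j}Z_{ij}^2(s_i+s_j)\le\sum_as_a\ell_a\le4$. By Cauchy–Schwarz,
$$
\langle Z,H\rangle^2\le4\sum_{i,j}\frac{H_{ij}^2}{\max(s_i,s_j)}=4\sum_{i,j}\max(\ell_i,\ell_j)\,h_{ij}^2\le\frac4K\sum_{i,j}q_{ij}h_{ij}^2 .
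$$
Since $4\cdot864\le60^2$ and $4\cdot73224\le550^2$, this proves (3.1). ∎

We can now solve Problem 2.1. Put $C_0=4\cdot10^7$; we have not tried to optimize constants.

**Theorem 3.5 (Simultaneous completion).** *Fix $U,V$ and leverage bounds $(\ell_a)$. Suppose the sample has intensities $q_{ij}\ge K\max(\ell_i,\ell_j)$ with $K\ge C_0\beta\log n$. Then with probability at least $1-n^{-\beta}$, every $H\in\mathbb R^{n\times n}$ satisfies*
$$
\|H\|_\sharp\le\frac12\sqrt{\frac{C_0\beta\log n}{K}}\;\|\mathcal P_{T^\perp}H\|_*+120\sqrt{\frac nK}\;\|H\|_\Omega. \tag{3.5}
$$
*On this event, every $M\in\mathcal M$ is the unique solution of (1.1).*

*Proof.* Let $\varepsilon=550\sqrt{\lambda/K}$. Since $\lambda\le8\beta\log n$, we have $\varepsilon\le\frac14\sqrt{C_0\beta\log n/K}\le\frac14$. Substituting (2.2) into (3.1) gives
$$(1-2\varepsilon)\|H\|_\sharp\le\varepsilon\|\mathcal P_{T^\perp}H\|_*+60\sqrt{n/K}\,\|H\|_\Omega,$$
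which implies (3.5).

If $H\ne0$ vanishes on $\Omega$, then (3.5) gives $0<\|H\|_\sharp\le\frac12\|\mathcal P_{T^\perp}H\|_*$. By (2.1), $\|M+H\|_*>\|M\|_*$ for every $M\in\mathcal M$. ∎

**Corollary 3.6.** *Fix $U,V$. In each of the following cases, with probability at least $1-n^{-\beta}$, every $M\in\mathcal M$ is the unique solution of (1.1).*

*(a) A0 holds, and $\Omega$ consists of $m\ge C_0\beta\mu_0nr\log n$ uniform draws, with or without replacement.*

*(b) Entries are observed independently, with positive probabilities*
$$p_{ij}\ge\min\big\{1,\ C_0\beta\,(\|u_i\|_2^2+\|v_j\|_2^2)\log n\big\}.$$

*Proof.* Enlarging $\Omega$ preserves unique recovery.

For (a) with replacement, take $\ell_a=\mu_0r/n$ and $K=m/(\mu_0nr)$. If $m\le n^2$, the distinct entries among $m$ draws can be extended at random to a uniform set of size $m$. This gives the case without replacement.

For (b), let $K=C_0\beta\log n$. Let $\ell_i$ be the larger of $\|u_i\|_2^2$ and $K^{-1}\min_{i',j'}p_{i'j'}$, and define $\ell_j$ likewise. The Poisson sample with $q_{ij}=K\max(\ell_i,\ell_j)$ contains each entry independently with probability $1-e^{-q_{ij}}\le\min(1,q_{ij})\le p_{ij}$. So it can be coupled to lie inside $\Omega$. ∎

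The lower bounds in (b) sum to at most $2C_0\beta nr\log n$, whatever the coherence. The event (3.5) also gives stability.

**Corollary 3.7.** *Assume A0, and take $m\ge C_0\beta\mu_0nr\log n$ uniform draws with replacement. With probability at least $1-n^{-\beta}$, the following holds for all $\delta\ge0$ and all $M,\tilde M\in\mathbb R^{n\times n}$ with $\|M-\tilde M\|_\Omega\le\delta$. Every minimizer $\hat M$ of $\|X\|_*$ subject to $\|X-\tilde M\|_\Omega\le\delta$ satisfies*
$$
\|\hat M-M\|_*\le2\sqrt{\frac{C_0\beta n^2\log n}{m}}\ \min_B\|M-UBV^*\|_*+480\sqrt{\frac{n^3}{m}}\ \delta .
$$

*Proof.* Take $\ell_a=\ell=\mu_0r/n$ and $K=m/(n^2\ell)$. Let $M_0\in\mathcal M$ attain the minimum, call its value $D$, and put $H=\hat M-M$. Then $\|H\|_\Omega\le2\delta$ and $\|M_0+H\|_*\le\|M_0\|_*+2D$. By (2.1), $\|\mathcal P_{T^\perp}H\|_*\le\|H\|_\sharp+2D$. Substituting into (3.5) yields
$$\|H\|_\sharp\le2\sqrt{C_0\beta\log n/K}\;D+480\sqrt{n/K}\;\delta .$$
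Finally $\|H\|_\sharp\ge\sqrt\ell\,\|H\|_*$, because $\|Z\|_b\le\|Z\|$ for all $Z$. ∎

The noise term has the same order as in the bound of Candès and Plan [15], which controls the smaller Frobenius norm for one fixed matrix.

## 4 Discussion

Our proof constructs no dual certificate. We close with two observations about the certificates whose existence it implies. The first is a uniform counterpart of the spectral norm estimates in [1, Theorem 2.7] and [6]. It has no term involving the largest entry of $Z$, which is the term through which A1 originally entered.

**Observation 4.1.** *In the setting of Corollary 3.7, on the event (3.5), every $Z\in\mathbb R^{n\times n}$ admits a matrix $Y$ supported on $\Omega$ with*
$$\mathcal P_TY=\mathcal P_TZ,\qquad\|Y-Z\|\le\kappa:=\tfrac12\sqrt{C_0\beta n^2\log n/m}\ \|Z\|_b .$$

*Proof.* If $H$ vanishes on $\Omega$, then (3.5) gives $|\langle Z,H\rangle|\le\kappa\|\mathcal P_{T^\perp}H\|_*$. By the Hahn–Banach theorem, there is a matrix $F$ with $\|F\|\le\kappa$ and $\langle Z,H\rangle=\langle F,\mathcal P_{T^\perp}H\rangle$ for all such $H$. Take $Y=Z-\mathcal P_{T^\perp}F$. ∎

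Taking $Z=UQV^*$ gives an exact certificate for every orthogonal $Q$. The second observation is that, at large rank, these certificates cannot be chosen linearly in $Q$.

Call a linear map $L$ from $\mathbb R^{r\times r}$ to the matrices supported on $\Omega$ a *linear certificate* if, for every orthogonal $Q$,
$$
\|\mathcal P_TL(Q)-UQV^*\|\le\tfrac34,\qquad\|\mathcal P_{T^\perp}L(Q)\|\le1. \tag{4.1}
$$
The map may depend arbitrarily on $U$, $V$ and the sample. The conditions (4.1) are weaker than conditions (2.2) and (2.3) of [1]. Golfing with a fixed partition, least squares, and the polynomial constructions of [8, 9] are all linear in $Q$.

**Observation 4.2.** *There is an absolute constant $c>0$ with the following property. Fix any $U,V$, and take $m$ uniform draws with replacement, where*
$$nr\log n\le m\le\min\{n^2/4,\ cr^3/\log n\}.$$
*Then with probability at least $1-2/n$ there is no linear certificate.*

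The proof is in Appendix A. For example, let $\mu_0=O(1)$ and $r\asymp n^{2/3}$. Then $O(n^{5/3}\log n)$ entries recover all of $\mathcal M$, while linear certificates fail up to order $n^2/\log n$ entries.

We have shown that the sign matrix does not affect the worst-case order of the sample size, even when it is chosen adversarially. We do not know whether the adversary can change the leading constant.

## References

[1] E. Hariri, "Improved bounds for incoherent matrix completion," Tech. Rep. UCB/EECS-2022-33, University of California, Berkeley, 2022.

[2] E. J. Candès and B. Recht, "Exact matrix completion via convex optimization," *Found. Comput. Math.*, vol. 9, 2009.

[3] E. J. Candès and T. Tao, "The power of convex relaxation: near-optimal matrix completion," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[4] D. Gross, "Recovering low-rank matrices from few coefficients in any basis," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

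[5] B. Recht, "A simpler approach to matrix completion," *J. Mach. Learn. Res.*, vol. 12, 2011.

[6] Y. Chen, "Incoherence-optimal matrix completion," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[7] L. Ding and Y. Chen, "Leave-one-out approach for matrix completion: primal and dual analysis," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[8] E. Hariri, "Optimal matrix completion," arXiv:2611.40571, 2026.

[9] H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, and B. Zhou, "Achieving order-optimal matrix completion via nuclear norm minimization," arXiv:2612.05894, 2026.

[10] S. Bhojanapalli and P. Jain, "Universal matrix completion," ICML, 2014.

[11] D. L. Donoho, "High-dimensional centrally symmetric polytopes with neighborliness proportional to dimension," *Discrete Comput. Geom.*, vol. 35, 2006.

[12] S. Oymak and B. Hassibi, "New null space results and recovery thresholds for matrix rank minimization," arXiv:1011.6326, 2010.

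[13] Y. Chen, S. Bhojanapalli, S. Sanghavi, and R. Ward, "Completing any low-rank matrix, provably," *J. Mach. Learn. Res.*, vol. 16, 2015.

[14] E. Hariri, "Optimal sampling and nonconvex recovery for matrix completion," arXiv:2612.47139, 2026.

[15] E. J. Candès and Y. Plan, "Matrix completion with noise," *Proc. IEEE*, vol. 98, 2010.

[16] S. Floyd and M. Warmuth, "Sample compression, learnability, and the Vapnik–Chervonenkis dimension," *Mach. Learn.*, vol. 21, 1995.

[17] T. Zhang, "Covering number bounds of certain regularized linear function classes," *J. Mach. Learn. Res.*, vol. 2, 2002.

[18] I. Haviv and O. Regev, "The restricted isometry property of subsampled Fourier matrices," SODA, 2016.

[19] P. Christiano, "Online local learning via semidefinite programming," STOC, 2014.

[20] K. Moridomi, K. Hatano, and E. Takimoto, "Online linear optimization with the log-determinant regularizer," arXiv:1710.10002, 2017.

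[21] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

## A Analysis of Linear Certificates

We prove Observation 4.2. Its range for $m$ is nonempty only if $n\ge4r\log n$, so we may assume $n\ge9$.

**Passing to independent entries.** Continue the sequence of draws indefinitely. Let $\Omega'$ be the set of entries among the first $m'$ draws, where $m'$ is an independent Poisson variable with mean $2m$. Then $\Omega\subseteq\Omega'$ except with probability at most $(2/e)^m\le1/n$. The indicators $\delta_{ij}$ of $\Omega'$ are independent, with mean
$$p=1-e^{-2m/n^2}\le2m/n^2\le1/2 .$$
It suffices to rule out a linear certificate supported on $\Omega'$.

**A test matrix.** Give each line an independent uniform sign $\epsilon_a$, and put
$$Q_\epsilon=\sum_{i,j}(\delta_{ij}-p)\,\epsilon_i\epsilon_j\,u_iv_j^* .$$
For fixed signs, Theorem 2.5 applies with $\sigma^2=pr$. It gives $\mathbb P[\|Q_\epsilon\|\ge t]\le n^{-3}$ for $t=C_1(\sqrt{pr\log n}+\log n)$, where $C_1$ is an absolute constant. By Markov's inequality, with probability at least $1-n^{-2}$ the set $\Omega'$ satisfies $\mathbb P_\epsilon[\|Q_\epsilon\|\ge t]\le1/n$. Since $\|Q_\epsilon\|\le n$ always, such a set satisfies
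$$\mathbb E_\epsilon\|Q_\epsilon\|\le t+1. \tag{A.1}$$
Fix such an $\Omega'$, and suppose that $L$ is a linear certificate supported on it.

**The norm and trace of $L$.** By (4.1), $\|L(Q)\|\le3$ for orthogonal $Q$. The spectral unit ball is the convex hull of the orthogonal group, so $\|L(B)\|\le3\|B\|$ for all $B$.

Also by (4.1), $\|U^*L(Q)V-Q\|\le3/4$, and hence $\langle Q,U^*L(Q)V\rangle\ge r/4$. Average this over a Haar orthogonal $Q$, whose entries are uncorrelated and have variance $1/r$. It follows that the map $B\mapsto U^*L(B)V$ has trace at least $r^2/4$. The map $X\mapsto L(U^*XV)$ has the same trace, so
$$\sum_{i,j}L(u_iv_j^*)_{ij}\ge r^2/4 .$$

**The contradiction.** Average over the signs, and use that every value of $L$ is supported on $\Omega'$:
$$
\mathbb E_\epsilon\sum_{i,j}\epsilon_i\epsilon_j\,L(Q_\epsilon)_{ij}=\sum_{i,j}(\delta_{ij}-p)\,L(u_iv_j^*)_{ij}=(1-p)\sum_{i,j}L(u_iv_j^*)_{ij}\ge\frac{r^2}8 .
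$$
By (A.1), the left side is at most $n\,\mathbb E_\epsilon\|L(Q_\epsilon)\|\le3n(t+1)$. Therefore
$$r^2\le C_2\big(\sqrt{mr\log n}+n\log n\big)$$
for an absolute constant $C_2$. The assumed range of $m$ gives $\sqrt{mr\log n}\le\sqrt c\,r^2$ and $n\log n\le m/r\le cr^2$. This is a contradiction once $c$ is small enough. The total exceptional probability is at most $1/n+n^{-2}\le2/n$. ∎
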